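# Conditional location-scale mixtures with an unknown base distribution: Identification and root-n estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-component conditional mixtures, which include bivariate mixtures with independent coordinates. The weights vary with a covariate, and the components are distinct location-scale transforms of one unknown, non-degenerate base distribution. If the support of the base is unbounded in both directions, we show that the mixture is identified without any symmetry, smoothness, moment or tail dominance condition. In this case we also obtain estimators which are asymptotically normal at rate $\sqrt n$, with one family of exceptions: the scales are equal, and the base is a suitably scaled difference of two Dickman variables. For general supports, identification can fail only if the base is exactly scale invariant at a finite endpoint. For identified mixtures with finite Fisher information and weights bounded away from 0 and 1, the weights are locally uniformly $\sqrt n$-estimable if and only if the base does not solve a certain advance-delay equation. Finally, if the base has unbounded support and an everywhere finite moment generating function, a binary covariate identifies any given number of components with generic scales and weights.

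**Keywords and phrases:** Conditional mixture, Dickman distribution, location-scale family, self-similar distribution, semiparametric estimation.

**AMS subject classifications:** 62G05, 62G20.

## 1. Introduction

A mixture with nonparametric components can be recovered only if additional information is available. A common source is a covariate $Z$ which moves the weights but not the components, so that the response $Y$ has conditional distribution

$$F(y|z)=(1-\lambda(z))F_0(y)+\lambda(z)F_1(y).\tag{1.1}$$

This covers the bivariate model of Hall and Zhou (2003, HZ below). On its own, (1.1) is only partially identified, see Henry, Kitamura and Salanié (2014).

Hohmann and Holzmann (2013, HH below) obtain full identification when $F_0$ dominates the left tail of the distribution and $F_1$ dominates the tail of the characteristic function. These conditions are designed for mixtures of location-scale type. The resulting estimators are quotients in the tails, and converge more slowly than $n^{-1/2}$.

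We ask what the location-scale structure achieves by itself. Suppose that

$$F_1(y)=F_0\big((y-\mu)/\sigma\big),\qquad \mu\in\mathbb R,\ \sigma>0,\tag{1.2}$$

where $\mu$, $\sigma$ and the base distribution $F_0$ are unknown. Are tail conditions still needed, and is the loss in rate unavoidable?

Apart from exceptions which we describe, the answer to both questions is no. Let $\lambda(Z)$ be non-constant and $F_0\ne F_1$. If the support of $F_0$ is unbounded in both directions, the mixture is always identified. It is then also estimable at rate $\sqrt n$, unless $\sigma=1$ and $F_0$ is, up to a shift, the law of $\mu$ times a difference of two Dickman variables. This family does contain identified mixtures for which locally uniform $\sqrt n$-estimation is impossible. On intervals and half-lines, self-similar bases can destroy identification itself. Our main tools are the single crossing of affine maps and an analysis of the advance-delay equation that arises on linearizing the model.

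The closest earlier result is due to Gassiat and Rousseau (2016). They identify translation mixtures with an arbitrary unknown base from two dependent observations, under a rank condition, and estimate the parameters at rate $\sqrt n$. Their argument cancels the characteristic function of the base, which is not possible once the scales differ. Jochmans, Henry and Salanié (2017) treat (1.1) with components that dominate opposite tails. Their rates are slower than $\sqrt n$, their limit theory excludes the normal location model, and in a scale mixture they identify only one component. Like HH, they allow components of different shapes, so their assumptions and ours are not nested. Other approaches use symmetry (Bordes, Mottelet and Vandekerkhove, 2006; Hunter, Wang and Hettmansperger, 2007), moment restrictions (Chen, Hu and Lewbel, 2008), or covariates which shift the components (Kitamura and Laage, 2018). For parametric mixtures, Ho and Nguyen (2015) show how differential identities of the kernel slow down estimation. Our advance-delay equation plays this role for an unknown base.

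Section 2 treats identification. Section 3 contains the estimators and the criterion for the rate $\sqrt n$, and Section 4 analyses the advance-delay equation. Section 5 deals with more than two components. All proofs are in the appendix.

## 2. Two-component location-scale mixtures

### 2.1. Examples and model reduction

For a Borel set $B$ with $P(Z\in B)>0$, put $\pi(B)=E(\lambda(Z)|Z\in B)$. Then

$$F(y|B)=(1-\pi(B))F_0(y)+\pi(B)F_1(y).$$

**Example 1** (Independent coordinates). In the bivariate HZ-model, $Y$ and $Z$ are independent given a latent label $L\in\{0,1\}$, and $\lambda(z)=P(L=1|Z=z)$. We impose (1.2) on the coordinate $Y$ only. Since $P(L=1,Z\in B)=\pi(B)P(Z\in B)$, identifying $\pi$ also identifies the mixing proportion and both component distributions of $Z$. $\square$

**Example 2** (Misclassified regressor). Let $Y=\mu_L+\sigma_L\varepsilon$, where $Z$ is an erroneous report of the binary regressor $L$, and $\varepsilon$ is independent of $(L,Z)$. Then (1.1) and (1.2) hold. $\square$

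Let $\mathcal A$ be the group of increasing affine maps of $\mathbb R$. For $U\in\mathcal A$ write $UF=F\circ U^{-1}$, and use the same notation for image measures. With $Tx=\mu+\sigma x$, we assume the following throughout Sections 2–4.

**A1.**
1. $F_0$ is non-degenerate, and $F_1=TF_0\neq F_0$.
2. There are disjoint sets $B_0,B_1$ with $P(Z\in B_j)>0$ and $\pi(B_0)\ne\pi(B_1)$.

Put $G_j=F(\cdot|B_j)$. A *representation* is a pair of distribution functions, related by a map in $\mathcal A$, of which $G_0$ and $G_1$ are convex combinations. The mixture is *identified* if $\{F_0,F_1\}$ is the only representation. In that case $T$ and all $\pi(B)$ are determined as well, up to the labels. Competing representations are subject to no further restriction.

### 2.2. Identification

Let $X\sim F_0$. We call a finite endpoint $x_0$ of the support *scaling* if there are $\rho,\kappa\in(0,1)$ such that

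$$P(|X-x_0|\le\rho h)=\kappa\,P(|X-x_0|\le h)\quad\text{for all small }h>0.\tag{2.1}$$

**Theorem 3.** *Under A1, the mixture is identified in each of the following cases.*

1. *$F_0-F_1$ takes both signs.*
2. *The support of $F_0$ is unbounded in both directions.*
3. *The support of $F_0$ has a finite endpoint which is not scaling.*

Condition (2.1) is an exact identity, and it is rarely satisfied. It fails if $x_0$ is an atom. It also fails if $x_0$ is *flat*, meaning that $P(|X-x_0|\le h)=O(h^k)$ for every $k$. If $P(|X-x_0|\le h)\sim ch^\gamma$ with $c,\gamma>0$, then (2.1) forces equality for all small $h$. Hence the theorem covers all gamma, Weibull, Pareto and log-normal bases, and all beta bases except the uniform.

When all moments are finite, the exceptions can be described exactly.

**Theorem 4.** *Assume A1, and let $F_0$ have finite moments of all orders. The mixture is not identified if and only if the following holds, possibly after interchanging the labels. There are $S\in\mathcal A$ and $a,w\in[0,1)$, not both zero, such that $\pi(B_0),\pi(B_1)\ge a$ and*

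$$X\overset d=S^{\eta_1}T^{-\eta_2}X,\qquad X\sim F_1,\tag{2.2}$$

*where $X,\eta_1,\eta_2$ are independent and $\eta_1,\eta_2$ are Bernoulli variables with $P(\eta_1=0)=w$, $P(\eta_2=0)=a$.*

The proof of Theorem 3 shows that $S$ and $T$ have no common fixed point, and so neither do the maps occurring in (2.2). A stochastic affine equation with this property has at most one solution in law (Goldie and Maller, 2000). The exceptions in Theorem 4 therefore form a family with finitely many parameters. One case is not settled by the two theorems: we do not know whether there are further exceptions among bases on a half-line which have both a scaling endpoint and an infinite moment.

**Example 5.** Suppose that $F=(1-c)U_0F+cU_1F$ with $0<c<1$, and put $F_j=U_jF$. Then $\{F,F_1\}$ is a second representation whenever $\pi(B_0),\pi(B_1)\ge c$. The uniform distribution and all Bernoulli convolutions are of this kind. So is the law of $\sum_{j\ge0}2^{-j}N_j$ for i.i.d. geometric variables $N_j$ on $\{0,1,\dots\}$, with $U_0x=x/2$ and $U_1x=x+1$. The latter has unbounded support and an exponential tail. $\square$

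## 3. Estimation

We observe i.i.d. pairs $(Y_1,Z_1),\dots,(Y_n,Z_n)$, and label the components so that $\pi(B_0)<\pi(B_1)$. Let $F_n(\cdot|B)$ be the empirical distribution function of those $Y_i$ with $Z_i\in B$, and put $G_{n,j}=F_n(\cdot|B_j)$.

### 3.1. Estimating the parameters, the components and the weights

Define

$$H_u=G_0+u(G_1-G_0),\qquad H_{n,u}=G_{n,0}+u(G_{n,1}-G_{n,0}).$$

As in HH, we have $F_0=H_{u_0}$ and $F_1=H_{v_0}$, where

$$u_0=\frac{-\pi(B_0)}{\pi(B_1)-\pi(B_0)},\qquad v_0=\frac{1-\pi(B_0)}{\pi(B_1)-\pi(B_0)}.$$

The parameter $\theta=(u,v,m,s)$ ranges over $\Theta=(-\infty,0]\times[1,\infty)\times\mathbb R\times(0,\infty)$, and its true value is $\theta_0=(u_0,v_0,\mu,\sigma)$. Consider the criterion

$$Q_n(\theta)=\sup_x|H_{n,v}(m+sx)-H_{n,u}(x)|+\sup_{x\le y}\big(H_{n,u}(x)-H_{n,u}(y)\big).\tag{3.1}$$

The first term measures the violation of (1.2), and the second that of monotonicity. Let $\tilde\theta_n\in\Theta$ be an estimator with $Q_n(\tilde\theta_n)\le\inf_\Theta Q_n+n^{-1/2}$. No compact parameter set is required.

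To obtain a normal limit we use the classical one-step method (van der Vaart, 1998, Section 5.7). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $\Psi_n(\theta)\in L^2(\Phi)$ by

$$\Psi_n(\theta)(x)=\int\Phi\Big(x-\frac{y-m}{s}\Big)\,dH_{n,v}(y)-\int\Phi(x-y)\,dH_{n,u}(y).$$

Let $J_n:\mathbb R^4\to L^2(\Phi)$ be its derivative at $\tilde\theta_n$, and set

$$\hat\theta_n=\tilde\theta_n-(J_n^*J_n)^{-1}J_n^*\Psi_n(\tilde\theta_n),\tag{3.2}$$

with $\hat\theta_n=\tilde\theta_n$ if the inverse does not exist. Finally, for a point $y_0$ with $F_0(y_0)\ne F_1(y_0)$, put

$$\hat F_0=H_{n,\hat u_n},\qquad \hat F_1=H_{n,\hat v_n},\qquad \hat\pi(B)=\frac{F_n(y_0|B)-\hat F_0(y_0)}{\hat F_1(y_0)-\hat F_0(y_0)}.$$

We call $(F_0,T)$ *singular* if, for some real $(\alpha,\beta,\gamma_0,\gamma_1)\ne0$, the function $F=F_0$ satisfies the identity of measures

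$$(\gamma_0+\gamma_1x)\,dF(x)=\Big(\alpha\big[F(x)-F(T^{-1}x)\big]+\beta\big[F(x)-F(Tx)\big]\Big)\,dx.\tag{3.3}$$

Since $F_0$ is non-degenerate, this requires $(\alpha,\beta)\neq0$.

**Theorem 6.** *Assume A1, that the mixture is identified, and that $(F_0,T)$ is not singular. Let $P(Z\in B)>0$. Then*

$$\sqrt n\,\big(\hat\theta_n-\theta_0,\ \hat\pi(B)-\pi(B),\ \hat F_0-F_0,\ \hat F_1-F_1\big)$$

*converges weakly in $\mathbb R^5\times\ell^\infty(\mathbb R)^2$ to a tight centred Gaussian limit. The asymptotic covariance of $\hat\theta_n$ is given in (A.6).*

### 3.2. When is the parametric rate attainable?

Let $P$ be the law of $(Y,Z)$, and let $d_H$ be the Hellinger distance. We call the weights *$\sqrt n$-estimable at $P$* if some estimator of $(\pi(B_0),\pi(B_1))$ has error $O_{P_n}(n^{-1/2})$ along every sequence of mixtures (1.1), (1.2) whose laws satisfy $d_H(P_n,P)=O(n^{-1/2})$.

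**Theorem 7.** *Assume A1 and that the mixture is identified.*

1. *If $(F_0,T)$ is not singular, the weights are $\sqrt n$-estimable at $P$.*
2. *The converse holds if $\delta\le\lambda\le1-\delta$ for some $\delta>0$, and $F_0$ has an absolutely continuous density $f$ with*

$$\int_{\{f>0\}}(1+x^2)\,\frac{f'(x)^2}{f(x)}\,dx<\infty.\tag{3.4}$$

Combining Theorem 3 with the results of Section 4 gives conditions which are easy to check.

**Corollary 8.** *Under A1, the conclusion of Theorem 6 holds and the weights are $\sqrt n$-estimable in each of the following cases.*

1. *$F_0-F_1$ takes both signs.*
2. *The support of $F_0$ is unbounded in both directions and, if $\sigma=1$, $F_0$ is not of the Dickman form (4.1).*
3. *The support of $F_0$ has a finite endpoint, and no finite endpoint is scaling or flat.*

In particular, the rate is $\sqrt n$ for every $T\neq\mathrm{id}$ if the unknown base is normal, skew-normal, logistic, Laplace, Student, gamma, Weibull or Pareto. The first case includes every pure scale mixture whose base has mass on both sides of zero.

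## 4. The advance-delay equation

For $\alpha\ge0$, the generalized Dickman variable $W_\alpha$ is defined by

$$Ee^{itW_\alpha}=\exp\Big(\alpha\int_0^1\frac{e^{its}-1}{s}\,ds\Big).$$

For $\alpha>0$ its support is $[0,\infty)$, and its distribution function is a multiple of $x^\alpha$ on $[0,1]$, see Penrose and Wade (2004).

**Theorem 9.** *Let $F_0$ be non-degenerate and $T\ne\mathrm{id}$.*

1. *If $\sigma=1$, then $(F_0,T)$ is singular if and only if $F_0$ is the law of*

$$c+\mu\,(W_\alpha-W'_\beta)\tag{4.1}$$

*for some $c\in\mathbb R$ and independent Dickman variables with $\alpha,\beta\ge0$, $\alpha+\beta>0$.*

2. *If $\sigma\ne1$ and $(F_0,T)$ is singular, then $F_0$ is concentrated on one side of the fixed point of $T$. The endpoint of the support nearest to that point is scaling or flat.*

**Example 10.** If $\alpha,\beta>0$, the law (4.1) is unbounded in both directions. If also $\alpha+\beta>3$, it satisfies (3.4), as we verify in the appendix. Under A1 with $\delta\le\lambda\le1-\delta$, the mixture of this law and its shift by $\mu$ is therefore identified, but its weights are not $\sqrt n$-estimable.

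Singular pairs with $\sigma\neq1$ exist as well. Let $0<q<1$, and let $F_0$ be the law of $\sum_{j\ge0}q^jE_j$ for i.i.d. standard exponential $E_j$ (Bertoin, Biane and Yor, 2004). Its characteristic function satisfies $\tilde F_0(qt)=(1-it)\tilde F_0(t)$. Hence $F_0'(x)=F_0(x/q)-F_0(x)$, which is (3.3) for $Tx=qx$. $\square$

## 5. More than two components

For $K\ge2$ consider

$$F(y|B)=\sum_{k=0}^{K-1}\pi_k(B)\,T_kF(y),\tag{5.1}$$

with distinct maps $T_kx=\mu_k+\sigma_kx$ in $\mathcal A$ and $T_0=\mathrm{id}$. Identification now means that every representation of this form with at most $K$ components, whatever its base, has the same components and weights up to order. We use the following conditions. In T1 and T2, the left tail would serve equally well.

**A2.** There are disjoint sets $B_0,\dots,B_{K-1}$ with $P(Z\in B_j)>0$ such that $\Pi=(\pi_k(B_j))_{j,k}$ is invertible.

**T1.** $F(x)<1$ for all $x$, and $-\log(1-F(x))/x\to\infty$ as $x\to\infty$.

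**T2.** $F(x)<1$ for all $x$, and $-\log(1-F(x))/(x\log x)\to\infty$ as $x\to\infty$.

For estimation let $\theta=(A,S_1,\dots,S_{K-1})$, where $A$ is an invertible matrix with unit row sums and $S_k\in\mathcal A$. The true value is $\theta_0=(\Pi^{-1},T_1,\dots,T_{K-1})$. Put

$$H^A_{n,k}=\sum_jA_{kj}F_n(\cdot|B_j),\qquad \Psi_n(\theta)=\big(\varphi*(H^A_{n,k}\circ S_k-H^A_{n,0})\big)_{k=1}^{K-1}\in L^2(\Phi)^{K-1}.$$

Let $\tilde\theta_n$ minimize $\|\Psi_n\|$ over a compact set which contains $\theta_0$ but none of its other relabellings, and define $\hat\theta_n$ by (3.2).

**Theorem 11.** *Under A2 and T1, the mixture (5.1) is identified. Under A2 and T2, $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically centred normal.*

In neither T1 nor T2 can the limit $\infty$ be replaced by a positive lower limit, even for $K=2$. For T1 this is shown by the last law in Example 5. For T2 it is shown by Example 10, where the weights are not $\sqrt n$-estimable although Chernoff's bound gives $P(W_\alpha>x)\le e^{\alpha x-x\log x}$ for $x\ge1$.

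For generic parameters, two sets suffice for identification, however large $K$ is.

**Theorem 12.** *Let $F$ have unbounded support and a moment generating function which is finite on $\mathbb R$. Suppose that the $K$ vectors $(\pi_k(B_0),\pi_k(B_1))$ are pairwise linearly independent, and that $\log(\sigma_k/\sigma_0)$, $k=1,\dots,K-1$, are linearly independent over $\mathbb Q$. Then (5.1) is identified, and its components are determined by $F(\cdot|B_0)$ and $F(\cdot|B_1)$ alone.*

## Appendix A: Proofs

### A.1. Proofs of Section 4

*Proof of Theorem 9.* Write $F=F_0$ and $\ell(x)=\gamma_0+\gamma_1x$.

1\. The right side of (3.3) is integrable. Its Fourier transform is $\tilde F(t)\chi(t)/(it)$, where

$$\chi(t)=\alpha(e^{i\mu t}-1)+\beta(e^{-i\mu t}-1).$$

If $\gamma_1=0$, then $\chi(t)=i\gamma_0t$ near zero, and all four coefficients vanish. So we may take $\gamma_1=1$. Then $F$ has a finite mean, and (3.3) is equivalent to $\tilde F'(t)=(\chi(t)/t-i\gamma_0)\tilde F(t)$, that is,

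$$\tilde F(t)=\exp\Big(-i\gamma_0t+\int_0^1\chi(ts)\,\frac{ds}{s}\Big).$$

This function is entire. Hence $F$ has a finite moment generating function, with logarithm

$$-\gamma_0r+\int_0^1\big(\alpha(e^{\mu rs}-1)+\beta(e^{-\mu rs}-1)\big)\frac{ds}s .$$

By Jensen's inequality this is bounded below by a linear function of $r$. Letting $r\to\pm\infty$ gives $\alpha,\beta\ge0$, and (4.1) follows. Conversely, (4.1) satisfies the differential equation and hence (3.3).

2\. Move the fixed point to zero. Replacing $T$ by $T^{-1}$ only interchanges $\alpha$ and $\beta$, so assume $Tx=\sigma x$ with $\sigma>1$. Let $I$ be $(0,\infty)$ or $(-\infty,0)$. For $s>0$, Fubini's theorem gives

$$\int_I|x|^{it}\,\frac{F(x)-F(x/s)}{x}\,dx=\frac{s^{it}-1}{it}\int_I|x|^{it}\,dF(x),$$

with absolute convergence. Multiplying (3.3) by $|x|^{it}/x$ and integrating yields

$$\int_I|x|^{it}\,\frac{\gamma_0}{x}\,dF(x)=\psi(t)\int_I|x|^{it}\,dF(x),\qquad \psi(t)=\frac{\alpha(\sigma^{it}-1)+\beta(\sigma^{-it}-1)}{it}-\gamma_1.\tag{A.1}$$

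At least one half-line has positive mass. If $\gamma_0=0$, then $\psi$ vanishes near zero, and all coefficients vanish. Thus $\gamma_0\ne0$, and by (3.3) there is no atom at zero. At $t=0$, (A.1) says that $E(1/X\,|\,X\in I)=\psi(0)/\gamma_0$ for each $I$ of positive mass. The left side has opposite signs on the two half-lines, so only one of them carries mass.

By reflection let this be $(0,\infty)$, and let $x_0\ge0$ be the left endpoint of the support. If $x_0=0$, then (3.3) gives $F(x)\le CxF(\sigma x)$ for small $x>0$. Iterating shows that $x_0$ is flat.

If $x_0>0$, then (3.3) on $(x_0/\sigma,x_0)$ gives $\beta=0$. Hence $\alpha\ne0$ and $\ell\,dF=\alpha F\,dx$ on $(-\infty,\sigma x_0)$. If $\ell(x_0)\ne0$, Gronwall's inequality would give $F=0$ near $x_0$. So $\ell(x)=\gamma_1(x-x_0)$, and $F(x)=c(x-x_0)^{\alpha/\gamma_1}$ on $(x_0,\sigma x_0)$. The exponent is positive by monotonicity, and $x_0$ is scaling. $\square$

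*Proof of (3.4) in Example 10.* It suffices to consider $W_\alpha-W'_\beta$. Since

$$\int_0^1\frac{e^{rs}\cos ts-1}{s}\,ds=-\log(1+|t|)+O(1)$$

uniformly for $|r|\le1$, we have $|\tilde F(t+ir)|\asymp(1+|t|)^{-\alpha-\beta}$ in this strip. For $\alpha+\beta>3$, shifting the contour in the inversion formula gives $f\in C^2$ and $f(x)+|f''(x)|\le Ce^{-|x|}$.

Put $N=f(x)+\sup_{|y-x|\le1}|f''(y)|$. Taylor's formula and $f\ge0$ give $|f'(x)|\le f(x)/h+Nh/2$ for $0<h\le1$. The choice $h=\sqrt{f(x)/N}$ yields $f'(x)^2/f(x)\le9N/4\le C'e^{-|x|}$. $\square$

### A.2. Proofs of Section 2

For $c\in\mathbb R$ let $F_c=(1-c)F_0+cF_1$, with signed measure $\nu_c$, and put $D=F_0-F_1$. Every representation lies on the line through $G_0$ and $G_1$. A second representation therefore consists of distribution functions

$$F_a\quad\text{and}\quad F_b=SF_a,\qquad S\in\mathcal A,\quad a<b,\quad(a,b)\ne(0,1).\tag{A.2}$$

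Both $\pi(B_0)$ and $\pi(B_1)$ lie in $[a,b]$, so $a<1$ and $b>0$. Neither $S$ nor $T$ is the identity. This setting is preserved under reflection of the real line. It is also preserved under interchanging the labels, which replaces $(a,b,S,T)$ by $(1-b,1-a,S^{-1},T^{-1})$.

*Proof of Theorem 3.* We show that (A.2) excludes all three cases.

*Step 1: $S$ and $T$ are not both translations, and they have no common fixed point.* Suppose that $T$ and $S$ are translations by $\mu$ and $\mu'$. Dividing the characteristic functions in (A.2) by $\tilde F_0$ gives, near $t=0$ and hence everywhere,

$$e^{i\mu't}(1-a+ae^{i\mu t})=1-b+be^{i\mu t}.\tag{A.3}$$

If instead both maps fix a point $x^*$, use the transform $\int_{x\ne x^*}|x-x^*|^{it}\,d\nu_c(x)$. This gives (A.3) with $\mu,\mu'$ the logarithms of the slopes. In either case $\mu,\mu'\ne0$.

If $a\neq0$, the left side of (A.3) has two frequencies. Then $\{\mu',\mu'+\mu\}=\{0,\mu\}$, which is impossible. So $a=0$, and (A.3) forces $b=1$, contrary to (A.2).

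For the remaining steps note that

$$D(x)=F_0(x)-F_0(T^{-1}x)=\frac{F_a(x)-F_a(S^{-1}x)}{b-a}.\tag{A.4}$$

Thus, wherever $D(x)\ne0$, both $Tx-x$ and $Sx-x$ have the sign of $D(x)$. Moreover, suppose that $D=0$ on an open interval containing no fixed point of $T$. By (A.4), each point of the interval has a $\nu_0$-null neighbourhood, so all $\nu_c$ vanish on the interval. The same holds with $S$ in place of $T$.

*Step 2: $D$ does not take both signs.* Otherwise $Tx-x$ and $Sx-x$ change sign in the same direction, at points $x_T\ne x_S$. By the two symmetries we may assume that both maps have slope greater than one and that $x_T<x_S$. On $(x_T,x_S)$ we have $Tx>x>Sx$, so $D$ and all $\nu_c$ vanish there.

Let $\nu_c^-$ and $\nu_c^+$ be the restrictions of $\nu_c$ to $(-\infty,x_T]$ and $[x_S,\infty)$. Then

$$T\nu_0^\pm=\nu_1^\pm,\qquad S\nu_a^\pm=\nu_b^\pm .$$

The masses of $\nu_c^\pm$ do not depend on $c$, and they are positive because $D$ takes both signs. Put

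$$x_1=\min\operatorname{supp}\nu_0^+,\qquad x_2=\max\operatorname{supp}\nu_a^-.$$

Then $Tx_1>x_1$ and $Sx_2<x_2$. Since $\nu_1$ vanishes on $[x_S,Tx_1)$ and $\nu_b$ vanishes on $(Sx_2,x_T]$, we have

$$\nu_c=(1-c)\nu_0\ \text{ on }[x_S,Tx_1),\qquad \nu_c=\frac{b-c}{b-a}\,\nu_a\ \text{ on }(Sx_2,x_T].$$

The first identity and $\nu_b\ge0$ give $b\le1$. The second and $\nu_1\ge0$ give $b\ge1$. Hence $b=1$ and $S\nu_a^\pm=T\nu_0^\pm$. The identities also show that $x_1=\min\operatorname{supp}\nu_a^+$ and $x_2=\max\operatorname{supp}\nu_0^-$. So $S$ and $T$ agree at $x_1$ and $x_2$. Thus $S=T$, contradicting $x_T\ne x_S$.

*Step 3: the support has a finite endpoint.* By Step 2 we may assume $D\ge0$. Then $D$, and hence every $\nu_c$, vanishes on $\{Tx<x\}$ and on $\{Sx<x\}$. By Step 1, one of these sets is a half-line.

*Step 4: every finite endpoint is scaling.* By the symmetries it suffices to consider a left endpoint $x_0$ of $F_0$, with $D\ge0$. Since $F_1\le F_0$ and $F_b\le F_a$, and the two pairs have the same span, $x_0$ is also the left endpoint of $F_a$. The left endpoints of $F_1$ and $F_b$ are $Tx_0\ge x_0$ and $Sx_0\ge x_0$. By Step 1 they are not both equal to $x_0$. The following identities hold for $x$ near $x_0$.

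- If $Tx_0>x_0=Sx_0$, then $F_1=0$ near $x_0$, and (A.2) gives $(1-b)F_0(Sx)=(1-a)F_0(x)$.
- If $Sx_0>x_0=Tx_0$, then $F_b(Tx)=0$, that is, $(b-1)F_0(Tx)=bF_0(x)$.
- If both exceed $x_0$, then $F_1=F_b=0$ near $x_0$, so $b=1$ and $a\ne0$. The map $T^{-1}S$ sends $F_a$ to $F_0$ and therefore fixes $x_0$. Also $F_0(T^{-1}Sx)=F_a(x)=(1-a)F_0(x)$.

In each case $F_0(Ux)=\kappa F_0(x)$ near $x_0$, where $U\in\mathcal A$ fixes $x_0$ and $0<\kappa\ne1$. Inverting $U$ if necessary gives $\kappa<1$. The slope of $U$ is then less than one, and this is (2.1). $\square$

*Proof of Theorem 4.* Assume (A.2). We first exclude the cases $0<a<b<1$ and $a<0<1<b$. All $F_c$ have finite moments, so by exchanging the two representations it suffices to treat the first case.

Here $C^{-1}\nu_a\le S\nu_a\le C\nu_a$ for some $C$. Thus $S$ preserves the support of $\nu_a$. By Step 3 this support has a finite endpoint $x_0$, and $S$ is a dilation about $x_0$ by some $s\ne1$. Iteration gives

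$$\nu_a(|x-x_0|>s^kh)\ge C^{-|k|}\,\nu_a(|x-x_0|>h),\qquad k\in\mathbb Z.$$

The right side is positive for small $h>0$. So some moment is infinite, a contradiction.

After interchanging the labels if necessary, we are left with $0\le a<1\le b$. With $w=(b-1)/(b-a)$, the relation $F_b=SF_a$ is equivalent to

$$F_1=wF_a+(1-w)SF_a.$$

Since $T^{-\eta_2}X\sim F_a$, this is (2.2). Conversely, (2.2) gives $SF_a=F_b$ with $b=(1-wa)/(1-w)\ge1$ and $(a,b)\ne(0,1)$. This is a second representation if $\pi(B_0),\pi(B_1)\ge a$. $\square$

### A.3. Proofs of Section 3

Define $\Psi$ like $\Psi_n$, with $G_j$ in place of $G_{n,j}$. Then

$$\Psi(\theta)=\varphi*\big(H_v(m+s\,\cdot)-H_u\big),\qquad\Psi(\theta_0)=0.$$

Put $t=(y-m)/s$. The derivatives of $\Phi(x-t)$ in $(m,s)$ of orders one to three are linear combinations of terms $s^{-i}t^j\varphi^{(l)}(x-t)$ with $j\le3$. Since $|t|\le|x|+|x-t|$, they are bounded by $C(1+|x|)^3$, uniformly in $y$ and for $s$ in compact subsets of $(0,\infty)$. Hence $\Psi$ and $\Psi_n$ are twice continuously differentiable as maps into $L^2(\Phi)$, with non-random local bounds on the derivatives. No moments are needed for this.

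Let $J$ be the derivative of $\Psi$ at $\theta_0$, and put $c=\pi(B_1)-\pi(B_0)$. Then $J(\dot u,\dot v,\dot m,\dot s)$ is the convolution of $\varphi$ with

$$\frac{\dot m+\dot sx}{\sigma}\,dF_0(x)+c\Big(\dot u\big[F_0(x)-F_0(T^{-1}x)\big]+\dot v\big[F_0(x)-F_0(Tx)\big]\Big)dx.\tag{A.5}$$

Convolution with $\varphi$ is injective on tempered distributions. So $J$ is injective if and only if $(F_0,T)$ is not singular.

For a pair $G'=(G_0',G_1')$ of distribution functions, let $Q(\theta;G')$ be the criterion (3.1) computed from $G'$.

**Lemma 13.** *Under the assumptions of Theorem 6 there are $C,d_0>0$ such that $|\theta-\theta_0|\le Cd$ whenever $\theta\in\Theta$ and*

$$d:=Q(\theta;G')+\max_j\|G_j'-G_j\|_\infty\le d_0 .$$

*Proof.* We first show that $\theta_k\to\theta_0$ along any sequence of pairs $(\theta_k,G')$ with $d\to0$. A function with limits 0 at $-\infty$ and 1 at $+\infty$ which never decreases by more than $d$ takes values in $[-d,1+d]$. So both functions compared in (3.1) stay bounded. As $G_0\ne G_1$, the sequences $u_k$ and $v_k$ are bounded.

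Pass to a subsequence with $u_k\to u\le0$ and $v_k\to v\ge1$. Then $H_u$ is a distribution function, and

$$\|H_v(m_k+s_k\,\cdot)-H_u\|_\infty\to0.$$

Hence $H_v$ is a distribution function as well. If one of the two were degenerate, both would take only the values 0 and 1. Then $F_0$ and $F_1$ would have the same two-point support, forcing $T=\mathrm{id}$. So both are non-degenerate.

By the convergence of types theorem, $(m_k,s_k)\to(m,s)$ with $s>0$ and $H_v(m+s\,\cdot)=H_u$. Thus $\{H_u,H_v\}$ is a representation, and identification gives $(u,v,m,s)=\theta_0$.

Consequently $\theta$ is close to $\theta_0$ when $d_0$ is small. There, injectivity of $J$ gives

$$|\theta-\theta_0|\le C'\|\Psi(\theta)\|\le C'\|H_v(m+s\,\cdot)-H_u\|_\infty\le Cd.\qquad\square$$

*Proof of Theorem 6.* By Donsker's theorem and the delta method, the processes $\sqrt n(G_{n,j}-G_j)$ and $\sqrt n(F_n(\cdot|B)-F(\cdot|B))$ have a joint tight centred Gaussian limit. In particular $Q_n(\theta_0)=O_P(n^{-1/2})$, and Lemma 13 gives $\tilde\theta_n-\theta_0=O_P(n^{-1/2})$.

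The derivative bounds and the law of large numbers give $J_n\to J$ in probability, as well as

$$\Psi_n(\tilde\theta_n)=\Psi_n(\theta_0)+J_n(\tilde\theta_n-\theta_0)+O_P(n^{-1}).$$

The term $\Psi_n(\theta_0)$ is a bounded linear function of $(G_{n,0}-G_0,G_{n,1}-G_1)$. Substituting into (3.2),

$$\hat\theta_n-\theta_0=-(J^*J)^{-1}J^*\Psi_n(\theta_0)+o_P(n^{-1/2}).$$

This proves asymptotic normality, jointly with the above processes. The covariance is

$$\Sigma=\sum_{j=0,1}\frac{\operatorname{Cov}\big((J^*J)^{-1}J^*k_j(Y)\,\big|\,Z\in B_j\big)}{P(Z\in B_j)},\tag{A.6}$$

where

$$k_0(y)=(1-v_0)\Phi(\cdot-T^{-1}y)-(1-u_0)\Phi(\cdot-y),\qquad k_1(y)=v_0\Phi(\cdot-T^{-1}y)-u_0\Phi(\cdot-y).$$

Finally, uniformly on $\mathbb R$,

$$\hat F_0-F_0=H_{n,u_0}-H_{u_0}+(\hat u_n-u_0)(G_1-G_0)+o_P(n^{-1/2}),$$

and likewise for $\hat F_1$. The delta method then covers $\hat\pi(B)$. $\square$

*Proof of Theorem 7.* 1\. Let $P_n$ have parameter $\theta^{(n)}$ and conditional distributions $G^{(n)}_j$. Then $Q(\theta^{(n)};G^{(n)})=0$ and $\|G_j^{(n)}-G_j\|_\infty=O(n^{-1/2})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, also $\|G_{n,j}-G_j\|_\infty=O_{P_n}(n^{-1/2})$. Lemma 13 shows that both $\theta^{(n)}$ and $\tilde\theta_n$ are within $O_{P_n}(n^{-1/2})$ of $\theta_0$. The two weights are the smooth functions $-u/(v-u)$ and $(1-u)/(v-u)$ of $\theta$, so the claim follows.

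2\. Suppose that (3.3) holds, with the sign chosen so that $\alpha\ge0$. Let $f_0,f_1,g$ be the densities of $F_0,F_1,TF_1$. Substituting $x=T^{-1}y$ in (3.3) and differentiating gives, for some affine function $\ell$,

$$(\ell f_1)'=\alpha(f_1-g)+\beta(f_1-f_0)\quad\text{a.e.}\tag{A.7}$$

For small $\varepsilon>0$ put $a=\varepsilon\alpha$, $b=1+\varepsilon\beta$ and $Uy=y-\varepsilon\ell(y)$. Define $P_\varepsilon$ by keeping the law of $Z$ and taking

$$F_0^\varepsilon=F_a,\qquad F_1^\varepsilon=UTF_a,\qquad\lambda_\varepsilon=\frac{\lambda-a}{b-a}.$$

This is a mixture (1.1), (1.2). Its weights are

$$\pi_\varepsilon(B_j)=\pi(B_j)-\varepsilon\big[\alpha(1-\pi(B_j))+\beta\pi(B_j)\big]+O(\varepsilon^2).$$

Since $(\alpha,\beta)\ne0$ and $\pi(B_0)\ne\pi(B_1)$, at least one weight moves at the exact order $\varepsilon$. We shall show that

$$d_H(P_\varepsilon,P)=o(\varepsilon).\tag{A.8}$$

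Write $f_1^U$ and $g^U$ for the densities of the images under $U$. Then $F_1^\varepsilon$ has density $f_1^\varepsilon=(1-a)f_1^U+ag^U$. The conditional densities under $P_\varepsilon$ and $P$ differ by $\lambda_\varepsilon(z)r$, where $r=f_1^\varepsilon-(1-b)f_0-bf_1$. By (A.7),

$$r=\big[f_1^U-f_1-\varepsilon(\ell f_1)'\big]+\varepsilon\alpha(f_1-f_1^U)+\varepsilon\alpha(g^U-g)=:r_1+r_2+r_3 .$$

The sum of the two conditional densities is at least $\delta w/2$, where $w=f_0+f_1+f_1^\varepsilon$. It therefore suffices to prove $\int r_i^2/w=o(\varepsilon^2)$ for each $i$.

By (3.4), the location-scale family of $F_0$ is differentiable in quadratic mean. Hence $d_H(g^U,g)=O(\varepsilon)$, and

$$e:=\sqrt{f_1^U}-\sqrt{f_1}-\varepsilon q=o(\varepsilon)\quad\text{in }L^2,$$

where $q\in L^2$ vanishes on $\{f_1=0\}$ and $2q\sqrt{f_1}=(\ell f_1)'$ a.e. Now

$$\frac{r_1}{\sqrt{f_1^U}+\sqrt{f_1}}=e+\varepsilon q\,\frac{\sqrt{f_1^U}-\sqrt{f_1}}{\sqrt{f_1^U}+\sqrt{f_1}},$$

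which is $o(\varepsilon)$ in $L^2$ by dominated convergence. Since $w\ge f_1+f_1^U/2$, this settles $r_1$. The same lower bound gives $\int r_2^2/w=O(\varepsilon^4)$.

For $r_3$ we may assume $\alpha>0$. Then (A.7) gives $g\le C(f_0+f_1+|q|\sqrt{f_1})$ a.e., so $\int g^2/(f_0+f_1)<\infty$. Let

$$E_\varepsilon=\{g>2g^U,\ \varepsilon g>f_0+f_1\}.$$

Off $E_\varepsilon$ we have $w\ge c\,\varepsilon(g+g^U)$ for some $c>0$. On $E_\varepsilon$ we have $|g^U-g|\le g$. Therefore

$$\int\frac{r_3^2}{w}\le C\varepsilon\,d_H^2(g^U,g)+\varepsilon^2\alpha^2\int_{E_\varepsilon}\frac{g^2}{f_0+f_1}=o(\varepsilon^2),$$

again by dominated convergence. This proves (A.8).

Choose $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$ and $\sqrt n\,d_H(P_{\varepsilon_n},P)\to0$. The total variation distance between the $n$-fold products of $P_{\varepsilon_n}$ and $P$ tends to zero, while the weights differ at order $\varepsilon_n$. No estimator can have error of order $n^{-1/2}$ under both. $\square$

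*Proof of Corollary 8.* Identification holds by Theorem 3, so it remains to exclude singularity by Theorem 9. In case 1, (A.4) shows that $\sigma\ne1$ and that $F_0$ has mass on both sides of the fixed point. Case 2 is immediate. For case 3, note that a law (4.1) with a finite endpoint has $\alpha\beta=0$, and the endpoint is then scaling. $\square$

### A.4. Proofs of Section 5

We use the idea of ordering transforms from Teicher (1963). Let $M$ be a moment generating function which is finite on $(0,\infty)$ and belongs to a law unbounded above. Then $L=\log M$ is convex and $L'(r)\to\infty$. From $L(r)-L(\rho r)\ge(1-\rho)rL'(\rho r)$ we get

$$M(\rho r)=o\big(e^{-Cr}M(r)\big),\quad r\to\infty,\qquad\text{for all }0<\rho<1,\ C>0.\tag{A.9}$$

Hence a finite sum $\sum_sR_s(r)M(sr)$ with $\log|R_s(r)|=O(r)$ is asymptotically equivalent to its term with the largest $s$. Every non-zero exponential sum $\sum_ic_ie^{m_ir}$ is an admissible coefficient.

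**Lemma 14.** *Under T1, the functions $UF$, $U\in\mathcal A$, are linearly independent. Under T2, there is no identity $\ell\,dF=\sum_ic_iU_iF\,dx$ with a non-zero affine function $\ell$, finitely many $U_i\in\mathcal A$, and $\sum_ic_i=0$.*

*Proof.* Under T1, the moment generating function $M$ of $F$ satisfies (A.9). A linear relation gives $\sum_sR_s(r)M(sr)=0$ with exponential sums $R_s$, which must all vanish.

For the second claim, multiply the identity by $re^{rx}$ and integrate. With $\ell(x)=\gamma_0+\gamma_1x$, this gives

$$r\big(\gamma_0+\gamma_1L'(r)\big)M(r)+\sum_sR_s(r)M(sr)=0.\tag{A.10}$$

By T2, $1-F(x)=O(e^{-Nx\log x})$ for every $N>0$. Since $\sup_{x>0}\big((r+1)x-Nx\log x\big)=Ne^{(r+1)/N-1}$, it follows that $L(r)=O(e^{r/N})$. By convexity the same holds for $L'$.

Thus $|r(\gamma_0+\gamma_1L'(r))|$ tends to infinity, but more slowly than any exponential. On the other hand, $R_1$ is either bounded or grows exponentially. The total coefficient of $M(r)$ in (A.10) therefore tends to infinity in modulus and is $O(e^{Cr})$. It is admissible, and (A.10) contradicts (A.9). $\square$

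Let $V$ be the span of $T_0F,\dots,T_{K-1}F$.

**Lemma 15.** *Assume T1. Let $0\ne H\in V$, and suppose that $SH\in V$ for all $S$ in a set $\mathcal S\subset\mathcal A$ with $K$ elements. Then $H$ is a multiple of some $T_iF$, and $\mathcal ST_i=\{T_0,\dots,T_{K-1}\}$.*

*Proof.* Write $H=\sum_{i\in I}c_iT_iF$ with all $c_i\ne0$. By linear independence, $\mathcal ST_i\subset\{T_0,\dots,T_{K-1}\}$ for each $i\in I$, and counting gives equality. For $i,j\in I$, the finite set $\mathcal S$ is then invariant under right multiplication by $T_iT_j^{-1}$. Only the identity has finite order in $\mathcal A$, so $i=j$. $\square$

*Proof of Theorem 11.* By A2 and Lemma 14, the $F(\cdot|B_j)$ form a basis of the $K$-dimensional space $V$. The components of a competing representation must then also form a basis of $V$. By Lemma 15 they are the $T_kF$, and the weights agree by linear independence.

This argument does not use positivity. So $\theta_0$ is the only zero of the population contrast $\Psi$ in the compact parameter set.

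Now assume T2. As in (A.5), a vector in the kernel of the derivative $J$ of $\Psi$ at $\theta_0$ satisfies

$$\ell_k\,dF=(\dot H_0-\dot H_k\circ T_k)\,dx,\qquad k=1,\dots,K-1.$$

Here $\ell_k(x)=(\dot\mu_k+\dot\sigma_kx)/\sigma_k$, and $\dot H_k=\sum_j\dot A_{kj}F(\cdot|B_j)\in V$ has total mass zero. By Lemma 14 all $\ell_k$ vanish, so $T_k\dot H_0=\dot H_k\in V$ for every $k$. By Lemma 15, $\dot H_0$ is a multiple of some $T_iF$. Having mass zero, it vanishes. Hence $\dot A=0$, and $J$ is injective.

It follows that $\|\Psi(\theta)\|\ge c|\theta-\theta_0|$ on the compact set, for some $c>0$. On this set $\sup\|\Psi_n-\Psi\|=O_P(n^{-1/2})$, so $\tilde\theta_n$ is $\sqrt n$-consistent. The expansion in the proof of Theorem 6 now applies unchanged. $\square$

*Proof of Theorem 12.* By reflection, let the support be unbounded above. Write

$$G_0=\sum_kp_kT_kF,\qquad G_1=\sum_kq_kT_kF,$$

and mark a competing representation by primes. Replace $G_0$ by $(G_0+G_1)/2$ and discard unused components, so that all $p_k,p_k'>0$. In each representation take a component of largest scale as the base. Then $T_0=T_0'=\mathrm{id}$ and $\sigma_k'\le1$, and we may order $1=\sigma_0>\sigma_1>\dots>\sigma_{K-1}$. The hypotheses are unaffected.

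Let $M,M',M_0,M_1$ be the moment generating functions of $F,F',G_0,G_1$. We have $M\le M_0/p_0$ and $M'\le M_0/p_0'$, and $M_0$ satisfies (A.9).

*Step 1: an identified formal series.* Let $\mathcal R$ be the ring of quotients of exponential sums whose denominators have positive coefficients. For $R\in\mathcal R$ and $0<s\le1$, let $Rd_s$ denote the operator $N\mapsto R(r)N(sr)$. Consider formal series $\sum_sR_sd_s$ which, for each $\varepsilon>0$, have only finitely many terms with $s>\varepsilon$. These form a ring under composition. Put

$$\mathsf P=\sum_kp_ke^{\mu_kr}d_{\sigma_k},\qquad\mathsf Q=\sum_kq_ke^{\mu_kr}d_{\sigma_k},$$

so that $M_0=\mathsf PM$ and $M_1=\mathsf QM$. The coefficients of $d_1$ in $\mathsf P$ and $\mathsf P'$ are units of $\mathcal R$. Both are therefore invertible by a geometric series.

Let $\mathsf W$ be the part of $\mathsf Q\mathsf P^{-1}$ with $s>\varepsilon$. Then $\mathsf Q-\mathsf W\mathsf P$ is a finite sum with scales at most $\varepsilon$, and

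$$M_1-\mathsf WM_0=(\mathsf Q-\mathsf W\mathsf P)M=O\big(e^{Cr}M_0(\varepsilon r)\big).$$

The same holds for $\mathsf W'$. Subtracting and applying (A.9) gives $\mathsf W=\mathsf W'$. As $\varepsilon$ is arbitrary,

$$\mathsf Q\mathsf P^{-1}=\mathsf Q'\mathsf P'^{-1}.\tag{A.11}$$

Evaluating the coefficients at $r=0$ is a homomorphism into a commutative ring. It turns (A.11) into

$$\sum_{j,k}(q_jp_k'-p_jq_k')\,d_{\sigma_j\sigma_k'}=0.\tag{A.12}$$

*Step 2: the scales.* In (A.12), merge any terms with equal $\sigma_k'$, and fix $k$. By pairwise independence, at least $K-1$ indices $j$ have a non-zero coefficient. Each such term shares its scale with another one, so

$$\sigma'_{k'}/\sigma'_k=\sigma_j/\sigma_{j'}\quad\text{for some }j'\ne j,\ k'\ne k.$$

The ratios $\sigma_j/\sigma_{j'}$ with $j\ne j'$ are pairwise distinct, so different $j$ give different $k'$. Hence there are exactly $K$ distinct scales $\sigma'_k$, and every ratio of two of them is a ratio of two of the $\sigma_j$.

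Take $k=0$. The term $j=0$ is the only one with scale 1, so its coefficient vanishes, and the indices above are $j=1,\dots,K-1$. We can thus label the competitor so that $\sigma_j'=\sigma_j/\sigma_{\tau(j)}$, where $\tau(j)<j$ because $\sigma_j'<1$. In particular $\tau(1)=0$. For $j\ge2$,

$$\frac{\sigma_j'}{\sigma_1'}=\frac{\sigma_j\sigma_0}{\sigma_{\tau(j)}\sigma_1}.$$

By rational independence, this is a ratio of two of the $\sigma_i$ only if $\tau(j)=0$. Therefore $\sigma_j'=\sigma_j$ for all $j$.

*Step 3: weights, locations and base.* The product $\sigma_j\sigma_k$ determines the unordered pair $\{j,k\}$. So (A.12) is the polynomial identity $(q\cdot x)(p'\cdot x)=(p\cdot x)(q'\cdot x)$ in $x\in\mathbb R^K$. The vectors $p$ and $q$ are not proportional, and all four vectors sum to one. Unique factorization gives $p'=p$ and $q'=q$.

For $k\ge1$, the scale $\sigma_k$ is not a product of two or more factors from $\sigma_1,\dots,\sigma_{K-1}$. The coefficient of $d_{\sigma_k}$ in $\mathsf Q\mathsf P^{-1}$ is therefore

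$$p_0^{-2}(p_0q_k-q_0p_k)\,e^{\mu_kr}\ne0,$$

and (A.11) gives $\mu_k'=\mu_k$.

Thus $\mathsf P(M-M')=0$. If $M-M'$ had a first non-zero Taylor coefficient at zero, of order $i$, then $\mathsf P$ would multiply it by $\sum_kp_k\sigma_k^i>0$. Hence $M=M'$ and $F=F'$. By Lemma 14, the weights $\pi_k(B)$ are then determined for every $B$. $\square$
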